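\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\eod}{\hfill$\square$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essliminf}{ess\,lim\,inf}

\begin{document}
\title{Matrix-Valued Mean-Field-Type Games with Regime Switching:\\ Global Solvability for Nondegenerate Inputs and Examples of Blow-Up}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns non-cooperative matrix-valued linear-quadratic mean-field-type games with additive jump-diffusion noise and a finite regime switching chain as common noise. Barreiro-Gomez, Duncan and Tembine obtained a feedback Nash equilibrium assuming that the coupled Riccati equations do not blow up. For positive semidefinite state weights and uniformly positive control weights, we prove this assumption when all input matrices are uniformly invertible. The horizon, the dimension, the switching rates and the number of decision-makers are arbitrary, and the equilibrium is unique among linear feedback laws. The matrices $B_jR_j^{-1}B_j^*$ may even degenerate at isolated times, provided they do so more slowly than linearly. The linear order is critical: at that order, a game with two decision-makers and two regimes in dimension two has no linear feedback equilibrium. We also construct a game without such an equilibrium that has time-independent coefficients, positive definite weights, singular input matrices and three regimes.
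\end{abstract}

\tableofcontents

\section{Introduction}

A decision-maker who measures risk by a variance has a cost that depends on the distribution of the state. When several such decision-makers act on one system, the result is a mean-field-type game. If the dynamics is linear and the costs are quadratic, completing squares reduces the search for a feedback equilibrium to a system of Riccati equations. This is the direct method of Duncan and Tembine \cite{DT}. Abrupt changes of the environment can be modelled by jumps and by a regime switching chain, as in \cite{BDTY}.

Barreiro-Gomez, Duncan and Tembine \cite{BDT} applied the direct method to matrix-valued states, with means taken conditionally on the chain. Their Theorem 1 expresses a Nash equilibrium through Riccati equations that are coupled across decision-makers and across regimes. It assumes that these equations have a solution on the whole horizon. The purpose of the present work is to examine that assumption.

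The question goes back to the nonzero-sum games of Starr and Ho \cite{SH}. Without switching, sufficient conditions for solvability were given in \cite{PC,FJA}. Recent global results treat large populations with monotone costs and mean-field scaling \cite{Red}, and a structured trading game \cite{FB}. Sun and Yong \cite{SY} characterized closed-loop Nash equilibria by the solvability of the Riccati system.

With switching, Riccati theory has been developed for a single decision-maker \cite{ZL,GWW} and for a mixed Stackelberg and zero-sum game \cite{HLXZ}. Infinite-horizon Nash games have been reduced to coupled algebraic equations \cite{WLZ}. For the switching Nash system of \cite{BDT}, we know of no earlier existence theorem for general matrix weights and arbitrary horizons. Nor do we know of an example of blow-up with positive definite weights.

\subsection*{Our contribution}

Throughout, state weights are positive semidefinite, control weights are uniformly positive definite, and equilibria are sought among linear feedback laws. Let $C_j=B_jR_j^{-1}B_j^*$, where $B_j$ and $R_j$ are the input matrix and the control weight of decision-maker $j$.
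\begin{itemize}
\item Suppose that the least eigenvalues of the $C_j$, and of their mean-field counterparts, stay positive or vanish more slowly than linearly in time. Then the game has exactly one equilibrium (Theorem \ref{thm:main}). The input matrices of \cite{BDT} are square, so this covers almost all time-independent data.
\item If $C_j\succeq\kappa I$ for a constant $\kappa>0$, the solution has a bound that depends on neither the terminal weights nor the horizon, away from the terminal time (Corollary \ref{cor:bound}).
\item For arbitrary inputs, a solution that blows up at $t_0$ reaches the order $(t-t_0)^{-2}$ along a sequence of times (Theorem \ref{thm:rate}).
\item A two-dimensional example shows that the linear order in the first item and the quadratic order in the third are both optimal (Theorem \ref{thm:sharp}).
\item With singular inputs, blow-up occurs even for time-independent data that satisfy all the positivity hypotheses of \cite{BDT} (Theorem \ref{thm:const}). The assumption in \cite[Theorem 1]{BDT} therefore cannot simply be deleted.
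\end{itemize}
Table \ref{tab} compares these statements with \cite{BDT}.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
 & \cite{BDT} & this work\\
\hline
state weights & definite & semidefinite\\
Riccati solvability & assumed & proved under (\ref{H})\\
its role for equilibrium & sufficient & necessary and sufficient\\
critical degeneracy of $C_j$ & not treated & linear in time\\
nonexistence & not treated & two examples\\
\hline
\end{tabular}
\caption{The non-cooperative risk-neutral game with switching.}\label{tab}
\end{table}

The existence proof estimates a log-determinant whose scale varies with time. Log-determinant potentials are familiar from least-squares estimation \cite{LW}. The link between equilibria and Riccati equations (Proposition \ref{prop}) follows the known arguments of \cite{BDT,SY} and is included for completeness. The examples use similarity variables, a standard tool in blow-up theory \cite{GK}. They are analogous to the blow-up caused by diffusion or by linear perturbations in other nonlinear systems \cite{FN,NW}.

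Section 2 describes the game and Section 3 states the existence results. Section 4 states the results on blow-up. Section 5 contains the proofs, and Section 6 concludes.

\subsection*{Notation and Preliminaries}

We write $A^*$ for the transpose, $\langle A,B\rangle=\tr(A^*B)$, $|A|^2=\langle A,A\rangle$, and $\|A\|$ for the operator norm. The horizon is $[0,T]$. The probability space carries the following independent objects:
\begin{itemize}
\item a Markov chain $s(\cdot)$ on a finite set $\cS$, with rates $q_{ss'}\ge0$ for $s'\ne s$ and a deterministic initial regime;
\item a $d\times d$ matrix $W$ of independent standard Brownian motions;
\item a $d\times d$ matrix $\tilde N$ of independent compensated Poisson random measures with intensities $\nu_{kl}(d\theta)dt$;
\item a square-integrable initial state $X_0\in\R^{d\times d}$, whose law is arbitrary.
\end{itemize}
An admissible control is a square-integrable $\R^{d\times d}$-valued process, progressive for the augmented filtration that these objects generate. A bar denotes conditional expectation given the history $\mathcal F^s_t$ of the chain.

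\section{Problem Formulation}

There are $n\ge1$ decision-makers. The state $X\in\R^{d\times d}$ satisfies
\begin{equation}\label{state}
dX=\Big[A(X-\bar X)+\hat A\bar X+\sum_{j=1}^n\big(B_j(U_j-\bar U_j)+\hat B_j\bar U_j\big)\Big]dt+S_0\,dW+\int M_0(\theta)\tilde N(dt,d\theta).
\end{equation}
With $Y=X-\bar X$, decision-maker $i$ minimizes the expectation of
\begin{align*}
L_i={}&\langle G_iY(T),Y(T)\rangle+\langle\hat G_i\bar X(T),\bar X(T)\rangle
+\int_0^T\big(\langle Q_iY,Y\rangle+\langle\hat Q_i\bar X,\bar X\rangle\big)dt\\
&+\int_0^T\big(\langle R_i(U_i-\bar U_i),U_i-\bar U_i\rangle+\langle\hat R_i\bar U_i,\bar U_i\rangle\big)dt .
\end{align*}
All coefficients are $d\times d$ matrices evaluated at $(t,s(t))$, and $G_i,\hat G_i$ are evaluated at $s(T)$. This is the model of \cite{BDT}. There $A,B_j,G_i$ are written $B_1,B_{2j},Q_i(T,\cdot)$, and the hatted matrices are the sums $B_1+\bar B_1$, $Q_i+\bar Q_i$, and so on.

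\medskip\noindent\textbf{Standing assumptions.} The coefficients are measurable. Those other than $M_0$ are bounded, and so is the noise covariance
\[
\Sigma=d\cdot S_0S_0^*+\sum_{k,l}\int M_0e_ke_k^*M_0^*\,\nu_{kl}(d\theta).
\]
The weights are symmetric, $Q_i,\hat Q_i,G_i,\hat G_i\succeq0$, and $R_i,\hat R_i$ are uniformly positive definite.

\begin{defi}[Linear Feedback Nash Equilibrium]
A linear feedback law is a rule
\[
U_j=\Gamma_j(t,s(t))(X-\bar X)+\hat\Gamma_j(t,s(t))\bar X
\]
with deterministic gains that are square-integrable in $t$. Gains that agree almost everywhere are identified. A profile of such laws is a linear feedback Nash equilibrium if, for every initial regime and every $X_0$, no decision-maker $i$ can lower $\E L_i$ by using another admissible control while the others keep their laws. \eod
\end{defi}

Put $C_j=B_jR_j^{-1}B_j^*$ and
\[
H_i(P;C)=P_iC_iP_i+\sum_{j\ne i}(P_iC_jP_j+P_jC_jP_i).
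\]
The Riccati system for the matrices $P_i(t,s)$ is
\begin{equation}\label{R}
\left\{\begin{array}{l}
-\dot P_i=Q_i+A^*P_i+P_iA-H_i(P;C)+\sum_{s'\ne s}q_{ss'}\big(P_i(t,s')-P_i(t,s)\big),\\[2pt]
P_i(T,s)=G_i(s),\qquad i\in\{1,\dots,n\},\ s\in\cS .
\end{array}\right.
\end{equation}
The \emph{hatted system}, with unknowns $\hat P_i$, is (\ref{R}) with hatted coefficients. These are the matrix equations of \cite[Theorem 1]{BDT}, in symmetric form. Solutions are understood to be symmetric and absolutely continuous. We set
\[
\Lambda(t)=\sum_{s\in\cS}\sum_{i=1}^n\tr P_i(t,s).
\]

\section{Main Results}

\subsection{Risk-Neutral Case}

\begin{prop}\label{prop}
(i) System (\ref{R}) has a unique maximal solution, and it is positive semidefinite. Either it exists on $[0,T]$, or it \emph{blows up} at some $t_0\in[0,T)$: it exists on $(t_0,T]$ and $\Lambda$ is unbounded there.

(ii) A linear feedback Nash equilibrium exists if and only if (\ref{R}) and the hatted system are both solvable on $[0,T]$. It is then unique, and
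\begin{equation}\label{eq}
\left\{\begin{array}{l}
U_i=-R_i^{-1}B_i^*P_i(X-\bar X)-\hat R_i^{-1}\hat B_i^*\hat P_i\bar X,\\[2pt]
\E L_i=\E\langle P_i(0,s(0))Y(0),Y(0)\rangle+\langle\hat P_i(0,s(0))\bar X_0,\bar X_0\rangle+\E\int_0^T\tr(\Sigma P_i)\,dt .
\end{array}\right.
\end{equation}
\end{prop}

The existence theorem involves the quantities
\[
\kappa(t)=\min_{j,s}\lambda_{\min}(C_j(t,s)),\qquad
\bar c=\esssup_t\sum_{s,j}\tr C_j(t,s),\qquad
\bar q=\max_{s'}\sum_{s\ne s'}q_{ss'} .
\]

\begin{theorem}\label{thm:main}
Let $\bar q>0$ and assume that
\begin{equation}\label{H}
\essliminf_{t\downarrow t_0}\frac{\kappa(t)}{t-t_0}>\bar c\,\bar q\qquad\text{for every }t_0\in[0,T).
\end{equation}
Then (\ref{R}) has a unique solution on $[0,T]$. If the hatted coefficients also satisfy (\ref{H}), with their own $\kappa$ and $\bar c$, then the game has exactly one linear feedback Nash equilibrium, given by (\ref{eq}). \eod
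\end{theorem}

The left side of (\ref{H}) is infinite if the $B_j$ have bounded inverses. It is also infinite if $\kappa(t)\ge c(t-t_0)^\gamma$ to the right of $t_0$, with $c>0$ and $\gamma<1$. In these cases nothing is required of the size of the horizon, the rates or the weights.

Let $c_0=\esssup_t\sum_s\big(\sum_i\tr Q_i+2d\|A\|\big)$.

\begin{coro}\label{cor:bound}
If $C_j(t,s)\succeq\kappa I$ for all $j,t,s$ and a constant $\kappa>0$, then (\ref{R}) is solvable on $[0,T]$ and
\[
\Lambda(t)\le c_*\Big(1+\frac1{T-t}\Big),\qquad 0\le t<T,
\]
where $c_*$ depends only on $d,|\cS|,\kappa,c_0,\bar c,\bar q$. In particular, a game with time-independent coefficients and invertible $B_j(s),\hat B_j(s)$ has a unique linear feedback Nash equilibrium on every horizon. \eod
\end{coro}

\subsection{Risk-Sensitive Case}

For one regime and no jumps, \cite[Theorem 2]{BDT} treats risk-sensitivity indices $\lambda_i$, again assuming that no blow-up occurs. Its differential system consists of the hatted system and
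\begin{equation}\label{RS}
-\dot P_i=Q_i+A^*P_i+P_iA-H_i(P;C)+2\lambda_iP_iS_0S_0^*P_i,\qquad P_i(T)=G_i .
\end{equation}
(The drifts appear transposed in \cite{BDT}, which does not affect the next statement.) That paper proposes $C_i\succ2\lambda_iS_0S_0^*$ as a condition for well-posedness. Our basic estimate confirms this for the differential system.

\begin{coro}\label{cor:rs}
Let there be a single regime, and let $C_i\succeq2\lambda_iS_0S_0^*$ for all $i$ and $t$. Then (\ref{RS}) and the hatted system are uniquely solvable on $[0,T]$. \eod
\end{coro}

\section{Relationship Between Regime Switching and Blow-Up}

Corollary \ref{cor:rs} with $\lambda_i=0$ shows that no regime can blow up when it is taken alone. Any blow-up of (\ref{R}) is therefore due to the switching term. It must also be faster than the rate $(t-t_0)^{-1}$ of a scalar Riccati equation.

\begin{theorem}\label{thm:rate}
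If (\ref{R}) blows up at $t_0$, then $\bar c\,\bar q>0$ and
\[
\limsup_{t\downarrow t_0}\,(t-t_0)^2\Lambda(t)\ge\frac1{4\bar c\,\bar q}.
\]
\end{theorem}

In the two examples below, the hatted coefficients equal the unhatted ones and the noise coefficients are arbitrary.

\subsection{Linearly Degenerate Inputs}

\begin{theorem}\label{thm:sharp}
Let $n=d=2$, $\cS=\{1,2\}$, $q_{12}=q_{21}=1$, $A=0$ and $Q_i=R_i=I$. There exist $T,c>0$, terminal weights $G_i(s)\succ0$ and bounded measurable input matrices with
\[
C_j(t,s)\succeq c\,t\,I\qquad(0<t\le T)
\]
such that (\ref{R}) blows up at $t_0=0$, with $\Lambda(t)=O(t^{-2})$. This game has no linear feedback Nash equilibrium. \eod
\end{theorem}

Thus the right side of (\ref{H}) cannot be replaced by zero, and the exponent in Theorem \ref{thm:rate} cannot be increased. We do not claim that the constants in these two statements are optimal.

\subsection{Time-Independent Coefficients}

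\begin{theorem}\label{thm:const}
Let $n=2$, $d=18$, $\cS=\{1,2,3\}$, $q_{ss'}=1$ for $s\ne s'$, and $Q_i=R_i=I$. There exist time-independent matrices $A(s)$ and $B_j(s)$, terminal weights $G_i(s)\succ0$ and $T_*>0$ such that (\ref{R}) blows up for every horizon $T\ge T_*$. For these horizons the game has no linear feedback Nash equilibrium. \eod
\end{theorem}

By Corollary \ref{cor:bound}, an arbitrarily small change that makes the $B_j(s)$ invertible restores the equilibrium on all horizons.

\section{Proof of the Main Results}

\subsection{Proof of the Equilibrium Characterization (Proposition \ref{prop})}

(i) Local existence and uniqueness follow from Carath\'eodory's theorem. Along a solution, put $F=A-\sum_jC_jP_j-\frac12\sum_{s'\ne s}q_{ss'}I$. Then
\[
-\dot P_i=F^*P_i+P_iF+(Q_i+P_iC_iP_i)+\sum_{s'\ne s}q_{ss'}P_i(t,s').
\]
Regard $F$ and $Q_i+P_iC_iP_i\succeq0$ as given. Variation of constants yields a linear Volterra system whose Picard iterates, started from zero, are positive semidefinite. Hence $P_i\succeq0$. A bound on $\Lambda$ therefore bounds every $P_i$, and a bounded solution can be continued.

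(ii) The chain is independent of $(X_0,W,\tilde N)$. Conditioning a variable known at time $t$ on $\mathcal F^s_t$ is thus the same as conditioning it on $\mathcal F^s_T$, and the noise in (\ref{state}) has conditional mean zero. So
\begin{align*}
d\bar X&=\Big(\hat A\bar X+\sum_j\hat B_j\bar U_j\Big)dt,\\
dY&=\Big(AY+\sum_jB_j(U_j-\bar U_j)\Big)dt+S_0\,dW+\int M_0\tilde N(dt,d\theta).
\end{align*}
Fix the laws of all $j\ne i$. For every admissible $U_i$, and for every feedback law of $i$, these linear equations have a unique solution, with $\E\sup_t(|Y|^2+|\bar X|^2)<\infty$.

Let $A_i=A+\sum_{j\ne i}B_j\Gamma_j$, and let $\Pi_i$ solve
\begin{equation}\label{BR}
-\dot\Pi_i=Q_i+A_i^*\Pi_i+\Pi_iA_i-\Pi_iC_i\Pi_i+\sum_{s'\ne s}q_{ss'}\big(\Pi_i(t,s')-\Pi_i(t,s)\big),\quad\Pi_i(T,\cdot)=G_i .
\end{equation}
As in (i), $\Pi_i\succeq0$. The term $-\Pi_iC_i\Pi_i$ has nonpositive trace and $A_i$ is integrable, so Gronwall's inequality bounds $\sum_s\tr\Pi_i$. Hence $\Pi_i$ exists on $[0,T]$. Define $\hat\Pi_i$ in the same way.

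Apply It\^o's formula to $\langle\Pi_iY,Y\rangle+\langle\hat\Pi_i\bar X,\bar X\rangle$. The martingale terms have zero mean by the moment bound. Completing squares gives
\begin{align}
\E L_i={}&\E\langle\Pi_i(0,s(0))Y(0),Y(0)\rangle+\langle\hat\Pi_i(0,s(0))\bar X_0,\bar X_0\rangle+\E\int_0^T\tr(\Sigma\Pi_i)\,dt\notag\\
&+\E\int_0^T\big|R_i^{1/2}(U_i-\bar U_i+R_i^{-1}B_i^*\Pi_iY)\big|^2dt\notag\\
&+\E\int_0^T\big|\hat R_i^{1/2}(\bar U_i+\hat R_i^{-1}\hat B_i^*\hat\Pi_i\bar X)\big|^2dt.\label{square}
\end{align}
A feedback law annihilates both squares. So a control is a best response exactly when both squares vanish.

Suppose that both Riccati systems are solvable and that the others use (\ref{eq}). Then $P_i$ solves (\ref{BR}), so $\Pi_i=P_i$ and likewise $\hat\Pi_i=\hat P_i$. By (\ref{square}), the profile (\ref{eq}) is an equilibrium with the stated costs.

Conversely, consider any equilibrium. Take $s(0)=s$ and $X_0=(1+\xi)I$, where $\xi$ is a fair random sign. The event $\Omega_0$ that the chain never switches has positive probability. Let $\Psi,\hat\Psi$ be the fundamental matrices of the two closed-loop drifts in regime $s$. Then $\bar X(t)=\hat\Psi(t)$ on $\Omega_0$, and $\E[\xi Y(t)\mid\Omega_0]=\Psi(t)$. Both matrices are invertible, so the vanishing of the squares forces
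\[
\Gamma_i=-R_i^{-1}B_i^*\Pi_i,\qquad\hat\Gamma_i=-\hat R_i^{-1}\hat B_i^*\hat\Pi_i
\]
for all $i,s$ and almost all $t$. Substituting in (\ref{BR}) shows that $(\Pi_i)$ solves (\ref{R}) on $[0,T]$, and similarly for $(\hat\Pi_i)$. Uniqueness follows from (i). \eod

\subsection{Proof of Global Solvability and of the Blow-Up Rate}

Write $P_\Sigma(t,s)=\sum_iP_i(t,s)$. For $\mu\ge1$ define
\[
V_\mu(t)=\sum_{s\in\cS}\log\det\big(I+P_\Sigma(t,s)/\mu\big).
\]

\begin{lemma}\label{lem}
Let $\mu(t)\ge1$ be $C^1$ and nonincreasing on an interval where the solution of (\ref{R}) exists. Then $\Lambda\le\mu e^{V_\mu}$ there and, almost everywhere,
\begin{equation}\label{key}
-\frac d{dt}V_{\mu(t)}(t)\le c_0+\bar c\,\mu+\frac{\bar q}\mu\Lambda-\sum_{s,j}\tr(C_jP_j)\le c_0+\bar c\,\mu+\Big(\frac{\bar q}\mu-\kappa(t)\Big)\Lambda .
\end{equation}
\end{lemma}

\noindent\emph{Proof.} The first claim follows from $\prod_k(1+x_k)\ge\sum_kx_k$ for $x_k\ge0$. For the second, fix $s$ and put $Z=\mu I+P_\Sigma$. Since $\dot\mu\le0$,
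\[
-\frac d{dt}\log\det(I+P_\Sigma/\mu)=-\tr(Z^{-1}\dot P_\Sigma)+\frac{\dot\mu}\mu\tr(Z^{-1}P_\Sigma)\le-\tr(Z^{-1}\dot P_\Sigma).
\]
We insert the sum over $i$ of (\ref{R}) and treat the terms in turn.

\emph{Linear terms.} We have $Z^{-1}\preceq I/\mu$ and $0\preceq Z^{-1}P_\Sigma\preceq I$. So the weights and the drift contribute at most $\sum_i\tr Q_i+2d\|A\|$. The switching term contributes at most $\mu^{-1}\sum_{s'\ne s}q_{ss'}\tr P_\Sigma(t,s')$.

\emph{Quadratic terms.} Their sum is
\[
\sum_iH_i=\sum_j\big(P_\Sigma C_jP_j+P_jC_jP_\Sigma-P_jC_jP_j\big).
\]
Put $Z_j=\mu I+P_j$. Using $Z^{-1}P_\Sigma=I-\mu Z^{-1}$ we obtain
\begin{align*}
-\tr\Big(Z^{-1}\sum_iH_i\Big)&=\sum_j\Big[\tr(Z^{-1}P_jC_jP_j)+2\mu\tr(Z^{-1}C_jP_j)-2\tr(C_jP_j)\Big]\\
&=\sum_j\Big[\tr(C_jZ_jZ^{-1}Z_j)-\mu^2\tr(Z^{-1}C_j)-2\tr(C_jP_j)\Big].
\end{align*}
Since $0\prec Z_j\preceq Z$, we have $Z_jZ^{-1}Z_j\preceq Z_j$. The last sum is therefore at most $\sum_j[\mu\tr C_j-\tr(C_jP_j)]$. Summing over $s$ gives (\ref{key}). \eod

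\begin{lemma}\label{lem2}
Let the solution exist on $(t_0,T]$. If $\Lambda(t)=O((t-t_0)^{-\beta})$ for some $\beta<2$, then $\Lambda$ is bounded.
\end{lemma}

\noindent\emph{Proof.} We may take $\beta>0$. Put $\tau=t-t_0$ and use $\mu=\tau^{-\beta/2}$ near $t_0$. The right side of (\ref{key}) is at most $O(\tau^{-\beta/2})$, which is integrable. So $V_\mu$ is bounded, and $\Lambda\le\mu e^{V_\mu}$ is integrable. Now (\ref{key}) with $\mu=1$ bounds $V_1$, and hence $\Lambda$. \eod

\medskip\noindent\textbf{Proof of Theorem \ref{thm:main}.} Suppose that (\ref{R}) blows up at $t_0$, and put $\tau=t-t_0$. By (\ref{H}) there is $c>\bar c\,\bar q$ with $\kappa(t)\ge c\tau$ for almost all small $\tau$. Take $\mu=\bar q/(c\tau)$, which exceeds $1$ for small $\tau$. Then (\ref{key}) gives
\[
-\dot V_\mu\le c_0+\delta/\tau,\qquad\delta=\bar c\,\bar q/c<1 .
\]
Hence $e^{V_\mu}=O(\tau^{-\delta})$ and $\Lambda=O(\tau^{-1-\delta})$. By Lemma \ref{lem2}, $\Lambda$ is bounded, a contradiction. The same argument applies to the hatted system, and Proposition \ref{prop} completes the proof. \eod

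\medskip\noindent\textbf{Proof of Theorem \ref{thm:rate}.} If $\bar c=0$, the system is linear. If $\bar q=0$, then (\ref{key}) with $\mu=1$ bounds $V_1$. So blow-up requires $\bar c\,\bar q>0$.

Suppose that $\Lambda\le k\tau^{-2}$ for small $\tau=t-t_0$, where $0<k<1/(4\bar c\,\bar q)$. With $\mu=(k\bar q/\bar c)^{1/2}/\tau$, inequality (\ref{key}) gives $-\dot V_\mu\le c_0+\delta/\tau$ with $\delta=2(k\bar c\,\bar q)^{1/2}<1$. As before, this contradicts Lemma \ref{lem2}. \eod

\medskip\noindent\textbf{Proof of Corollary \ref{cor:bound}.} Let $m=d|\cS|$ and take a constant $\mu\ge\mu_0:=\max(1,2\bar q/\kappa)$. The arithmetic-geometric mean inequality gives $\Lambda\ge m\mu(e^{V_\mu/m}-1)$. By (\ref{key}),
\[
-\dot V_\mu\le m\mu\Big(c_1-\frac\kappa2e^{V_\mu/m}\Big),\qquad c_1=\frac{c_0+\bar c}m+\frac\kappa2 .
\]
This excludes blow-up. The function $\zeta(u)=e^{-V_\mu(T-u)/m}$ is positive and satisfies $\zeta'\ge\mu(\kappa/2-c_1\zeta)$. Hence
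\[
\zeta(u)\ge\frac\kappa{2c_1}(1-e^{-c_1\mu u}).
\]
For a given $t<T$, choose $\mu=\max\{\mu_0,1/(c_1(T-t))\}$. Then $\zeta(T-t)\ge\kappa/(4c_1)$, so $\Lambda(t)\le\mu(4c_1/\kappa)^m$. The last assertion follows from Proposition \ref{prop}. \eod

\medskip\noindent\textbf{Proof of Corollary \ref{cor:rs}.} Positivity follows as in Proposition \ref{prop}(i), after adding $\lambda_iS_0S_0^*P_i$ to $F$. In the proof of Lemma \ref{lem} with $\mu=1$, decision-maker $j$ contributes the additional term $2\lambda_j\tr(S_0S_0^*P_jZ^{-1}P_j)$. This is nonpositive if $\lambda_j\le0$. If $\lambda_j>0$, it is at most $\tr(C_jP_j)$, because $P_jZ^{-1}P_j\preceq P_j$. Since $\bar q=0$, the first inequality in (\ref{key}) now gives $-\dot V_1\le c_0+\bar c$, which excludes blow-up. The hatted system is the case $\lambda_i=0$. \eod

\subsection{Proof of Blow-Up at Linear Degeneracy (Theorem \ref{thm:sharp})}

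In this example the two decision-makers take turns increasing each other's weight on one coordinate, using up their weights on the other coordinate. The second regime exchanges the coordinates, so switching replenishes the weights that were used up.

\medskip\noindent\emph{Step 1: Similarity variables.} Let $J$ exchange the two coordinates. We take $C_j(t,2)=JC_j(t,1)J$ and look for a solution with $P_i(t,2)=JP_i(t,1)J$. Then only the equation of regime 1 has to be solved. Put $D=\diag(1,\frac12)$, $\sigma=-\log t$, and
\[
P_i(t,1)=t^{-D}K_i(\sigma)t^{-D},\qquad C_j(t,1)=\diag(\sqrt t,1)\,E_j(\sigma)\diag(\sqrt t,1).
\]
System (\ref{R}) becomes
\begin{equation}\label{sim}
\frac{dK_i}{d\sigma}=-DK_i-K_iD+(K_i)_{11}e_2e_2^*-H_i(K;E)+t\,\mathcal R_i,
\end{equation}
where
\[
\mathcal R_i=t^{2D}-K_i+\begin{pmatrix}t(K_i)_{22}&(K_i)_{12}\\(K_i)_{12}&0\end{pmatrix}.
\]
Deleting $t\mathcal R_i$ gives the \emph{limit system}. We regard it as a control system for $K=(K_1,K_2)$. A \emph{schedule} is a piecewise constant choice of $E_1,E_2\succeq0$ on a compact interval of positive length.

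Write $K\to K'$ if, for every neighbourhood of $K'$, some schedule steers the limit system from $K$ into that neighbourhood. This relation is closed in $K'$. It is transitive, by continuous dependence on initial data.

\medskip\noindent\emph{Step 2: Fast moves.} Let $K_1,K_2,E\succeq0$ and $\{i,j\}=\{1,2\}$. We claim that $K\to K'$, where
\begin{equation}\label{move}
K_j'=K_j\Phi,\qquad K_i'=\Phi^*K_i\Phi,\qquad\Phi=(I+EK_j)^{-1}.
\end{equation}
We call this a move of $j$ with matrix $E$. To prove the claim, use $E_j=E/\eta$ and $E_i=0$ for a time $\eta$, and rescale that interval to $u\in[0,1]$. As $\eta\downarrow0$ the equations converge to
\[
\frac{dK_j}{du}=-K_jEK_j,\qquad\frac{dK_i}{du}=-K_iEK_j-K_jEK_i .
\]
Their solution is (\ref{move}) with $uE$ in place of $E$. It exists on $[0,1]$ because $EK_j$ has nonnegative eigenvalues.

Moves are compatible with rescaling. Let $\Delta\succ0$ be diagonal and $p_1,p_2>0$. Then the move of $j$ with matrix $\Delta^{-1}E\Delta^{-1}/p_j$ sends $(p_l\Delta K_l\Delta)_{l=1,2}$ to $(p_l\Delta K_l'\Delta)_{l=1,2}$.

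\medskip\noindent\emph{Step 3: Every positive definite pair satisfies $K\to(I/4,I/4)$.} For $p_1,p_2>0$, write $[p_1,p_2]=(p_1e_1e_1^*,\,p_2e_1e_1^*)$.

(a) We have $K\to[p_1,p_2]$ for some $p_1,p_2>0$. Let decision-maker 1 move with $E=\ell e_2e_2^*$ and let $\ell\to\infty$. Then $\Phi$ tends to $\Phi_\infty=I-e_2e_2^*K_1/(K_1)_{22}$. This matrix satisfies $\Phi_\infty e_2=0$, $\Phi_\infty e_1\ne0$ and $K_1\Phi_\infty=\Phi_\infty^*K_1\Phi_\infty$, which proves the claim.

(b) For $\rho\ge1$, a move of $j$ with $E=(\rho-1)e_1e_1^*/p_j$ divides $p_j$ by $\rho$ and the other entry by $\rho^2$.

(c) From $[p_1,p_2]$, the zero schedule of length $u$ leads to
\[
(p_1\Delta_u^2,\,p_2\Delta_u^2),\qquad\Delta_u^2=\diag(e^{-2u},\,e^{-u}-e^{-2u}).
\]

(d) We have $[p_1,p_2]\to[\frac23p_1,3p_2]$. To see this, start first from $(I,I)$. A move of 2 with $E=22e_2e_2^*$ gives
\[
K_1=\diag(1,23^{-2}),\qquad K_2=\diag(1,23^{-1}).
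\]
Next let 1 move with $E=bb^*$, where $b=(1,23)^*$. Since $b^*K_1b=2$, we get $\Phi e_1=e_1-b/3=(\frac23,-\frac{23}3)^*$. The new $(1,1)$ entries are $\frac23$ and $\frac49+\frac{23}9=3$. Now apply the rescaled versions of these two moves after (c), and let $u\downarrow0$. Since $\Delta_u\to e_1e_1^*$, the claim follows.

Combining (d) with the same statement for exchanged decision-makers gives $[p_1,p_2]\to[2p_1,2p_2]$. Hence $[p_1,p_2]\to[2^kp_1,2^kp_2]$ for all $k\ge1$. For large $k$ the numbers
\[
\rho_1=(2^kp_2^2/p_1)^{1/3},\qquad\rho_2=(2^kp_1^2/p_2)^{1/3}
\]
exceed $1$, and (b) with these factors leads to $[1,1]$. Finally, (c) with $u=\log2$ leads to $(I/4,I/4)$.

\medskip\noindent\emph{Step 4: Infinitely many returns.} Let $\mathcal K$ be a closed ball centred at $(I/4,I/4)$ that consists of positive definite pairs. By Step 3, each $K\in\mathcal K$ has a schedule steering the limit system into the interior of $\mathcal K$.

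Add a small positive multiple of $I$ to both matrices of this schedule. By continuous dependence, there are a neighbourhood $O_K$ of $K$ and a number $\sigma_K$ with the following property. If the full system (\ref{sim}) starts in $O_K$ at any time $\sigma\ge\sigma_K$ and follows the modified schedule, then it stays within distance $1$ of the original trajectory and ends in $\mathcal K$.

Cover $\mathcal K$ by finitely many $O_K$, and take $\sigma_0\ge0$ larger than the corresponding $\sigma_K$. Start from $(I/4,I/4)$ at $\sigma_0$. Whenever a schedule ends, continue with the schedule of a set of the cover that contains the current point. Only finitely many schedules are used. So the solution exists and is bounded on $[\sigma_0,\infty)$, and it lies in $\mathcal K$ along a sequence $\sigma_k\to\infty$. Moreover $cI\preceq E_j\preceq c^{-1}I$ for some $c>0$.

Set $T=e^{-\sigma_0}\le1$, $B_j=C_j^{1/2}$ and $G_i(s)=P_i(T,s)\succ0$. Then $ctI\preceq C_j\preceq c^{-1}I$ and $\Lambda=O(t^{-2})$. The entry $P_1(t,1)_{11}=t^{-2}(K_1)_{11}$ tends to infinity along $t=e^{-\sigma_k}$. Proposition \ref{prop} gives the nonexistence of an equilibrium. \eod

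\subsection{Proof of Blow-Up with Time-Independent Coefficients (Theorem \ref{thm:const})}

We use the stable manifold theorem in the following form \cite{Kel}. Consider an equilibrium of a smooth vector field, not necessarily hyperbolic. Let $\mathcal E$ be the sum of the generalized eigenspaces of the Jacobian for eigenvalues with negative real part. Then there is a $C^1$ manifold through the equilibrium, with tangent space $\mathcal E$ there, all of whose points have forward orbits that are global and converge to the equilibrium.

\medskip\noindent\emph{Step 1: The data.} Identify $\R^{18}$ with the space of tuples
\[
x=(f,z,\tilde z,w,\tilde w,y,\tilde y)
\]
of real polynomials in a variable $r$, where $\deg f\le5$, $\deg z,\deg\tilde z\le3$, and the last four entries are constants. The coordinates are the monomial coefficients. We call the seven constant terms \emph{leading} and denote them by the same letters. The other eleven coordinates are \emph{auxiliary}.

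Let $\partial$ be differentiation in $r$. Put $A(s)=A_s^0-\partial$, where
\begin{align*}
A_1^0x&=(0,w,\tilde w,0,0,0,0),\\
A_2^0x&=(\beta z,0,0,\gamma\tilde y,\gamma y,0,0),\\
A_3^0x&=(\beta\tilde z,0,0,\gamma\tilde y,\gamma y,0,0).
\end{align*}
The constants $\beta,\gamma>0$ are fixed in Step 4. Each $A_s^0$ commutes with $\partial$ and preserves the splitting into leading and auxiliary coordinates. Let $B_j(2)=B_j(3)=0$ and, for $u\in\R^{18}$,
\[
B_1(1)u=(u_1r^5,u_2r^3,0,0,0,u_1,0),\qquad B_2(1)u=(u_1r^5,0,u_2r^3,0,0,0,u_1).
\]

\medskip\noindent\emph{Step 2: Similarity variables.} Let $2D_s$ be the diagonal matrix with the following entries.
\[
\begin{array}{c|ccccccc|c}
 &f&z&\tilde z&w&\tilde w&y&\tilde y&\text{auxiliary}\\ \hline
s=1&11&7&7&5&5&1&1&1/2\\
s=2&10&8&7&4&4&2&2&1/2\\
s=3&10&7&8&4&4&2&2&1/2
\end{array}
\]
Put $\sigma=-\log t$, $\varepsilon=t^{1/4}$ and
\[
K_i(\sigma,s)=t^{D_s}e^{-t\partial^*}P_i(t,s)e^{-t\partial}t^{D_s}.
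\]
Then (\ref{R}) becomes
\begin{equation}\label{aut}
\left\{\begin{array}{l}
\dfrac{dK_i}{d\sigma}=-D_sK_i-K_iD_s+\tilde A^*K_i+K_i\tilde A-H_i(K;\tilde C)+\sum_{s'\ne s}\Xi_{ss'}K_i(\sigma,s')\Xi_{ss'}\\[6pt]
\qquad\quad{}+t\big(t^{D_s}e^{-t\partial^*}e^{-t\partial}t^{D_s}-2K_i\big),\\[4pt]
\dfrac{d\varepsilon}{d\sigma}=-\dfrac\varepsilon4,
\end{array}\right.
\end{equation}
where
\[
\tilde A=t\,t^{-D_s}A_s^0t^{D_s},\quad\tilde B_j=t^{1/2}t^{-D_s}e^{t\partial}B_j,\quad\tilde C_j=\tilde B_j\tilde B_j^*,\quad\Xi_{ss'}=t^{1/2}t^{D_s-D_{s'}}.
\]
The operator $e^{t\partial}$ replaces $r$ by $r+t$. The table gives the following facts.
\begin{itemize}
\item $\tilde A$ equals $A_s^0$ on the leading coordinates and $tA_s^0$ on the auxiliary ones.
\item In regime 1, the leading parts of the nonzero columns of $\tilde B_1$ are $e_f+e_y$ and $e_z$. Those of $\tilde B_2$ are $e_f+e_{\tilde y}$ and $e_{\tilde z}$. The auxiliary parts are $\varepsilon$ times polynomials in $t$.
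\item The diagonal entries of $\Xi_{ss'}$ are $1$, $t^{1/2}$ or $t$. At $\varepsilon=0$, $\Xi_{ss'}$ is the projection onto the coordinates whose table entry in row $s'$ exceeds that in row $s$ by one. These coordinates are
\[
\Xi_{12}:\ z,y,\tilde y;\quad\Xi_{13}:\ \tilde z,y,\tilde y;\quad\Xi_{21},\Xi_{31}:\ f,w,\tilde w;\quad\Xi_{23}:\ \tilde z;\quad\Xi_{32}:\ z .
\]
\end{itemize}
So (\ref{aut}) is an autonomous polynomial system in $(\varepsilon,K)$.

We shall construct an equilibrium $(0,K^\circ)$ whose auxiliary rows and columns vanish and whose leading blocks are positive definite. The equations for the auxiliary rows and columns then hold automatically. The system is invariant under the simultaneous exchange of the two decision-makers, of regimes 2 and 3, and of $(z,w,y)$ with $(\tilde z,\tilde w,\tilde y)$. We define $K_2^\circ$ from $K_1^\circ$ by this symmetry, so only the equations of decision-maker 1 have to be checked. We call $\sum_{s'\ne s}\Xi_{ss'}K_1^\circ(s')\Xi_{ss'}$ the \emph{source} in regime $s$.

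\medskip\noindent\emph{Step 3: The equilibrium in regime 1.} Take $K_1^\circ(1)$ block diagonal, with blocks $\mathsf M$ on $(f,y,\tilde y)$, $\mathsf U$ on $(z,w)$ and $\mathsf V$ on $(\tilde z,\tilde w)$. The first block is
\[
\mathsf M=\begin{pmatrix}539&-616&-462\\-616&722&539\\-462&539&455\end{pmatrix}.
\]
Its leading principal minors are $539$, $9702$ and $507199$, so $\mathsf M\succ0$. Put
\begin{align*}
g&=\mathsf M(1,1,0)^*=(-77,106,77)^*,\qquad\tilde g=(-77,77,106)^*,\\
h&=\mathsf M(1,0,1)^*=(77,-77,-7)^*.
\end{align*}
On this block, $D_1=\diag(\frac{11}2,\frac12,\frac12)$, the drift vanishes, and
\[
H_1=gg^*+h\tilde g^*+\tilde gh^*=\begin{pmatrix}-5929&3696&2772\\3696&-622&-539\\2772&-539&4445\end{pmatrix}.
\]
Hence $D_1\mathsf M+\mathsf MD_1+H_1=\diag(0,100,4900)$.

For $a>0$, the other two blocks are
\[
\mathsf U=\begin{pmatrix}a&\frac a{6+a}\\[2pt]\frac a{6+a}&\frac{a(12+a)}{5(6+a)^2}\end{pmatrix},\qquad
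\mathsf V=\frac{a(7+a)}{7+2a}\begin{pmatrix}1&\frac6{(6+a)^2}\\[2pt]\frac6{(6+a)^2}&\frac{72}{5(6+a)^3}\end{pmatrix}.
\]
They are positive definite because $12+a>5$ and $2(6+a)>5$. On each of these blocks, $D_1-A_1^0$ equals $\mathsf F=\left(\begin{smallmatrix}7/2&-1\\0&5/2\end{smallmatrix}\right)$. Only decision-maker 1 acts on $(z,w)$, and only decision-maker 2 acts on $(\tilde z,\tilde w)$, where the block of $K_2^\circ(1)$ is $\mathsf U$. With $\mathsf C=\diag(1,0)$, substitution gives
\begin{align*}
\mathsf F^*\mathsf U+\mathsf U\mathsf F+\mathsf U\mathsf C\mathsf U&=a(7+a)\,\mathsf C,\\
\mathsf F^*\mathsf V+\mathsf V\mathsf F+\mathsf V\mathsf C\mathsf U+\mathsf U\mathsf C\mathsf V&=a(7+a)\,\mathsf C.
\end{align*}
The equation of regime 1 therefore holds if its source is diagonal, with nonzero entries
\begin{equation}\label{need}
a(7+a)\ \text{ on }z\text{ and on }\tilde z,\qquad100\ \text{ on }y,\qquad4900\ \text{ on }\tilde y .
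\end{equation}
The ratio
\[
\frac{\mathsf U_{22}}{\mathsf V_{22}}=\frac{(12+a)(6+a)(7+2a)}{72(7+a)}
\]
tends to $1$ as $a\downarrow0$ and to infinity as $a\to\infty$. Fix $a>0$ so that it equals $49$.

\medskip\noindent\emph{Step 4: The equilibrium in regimes 2 and 3.} Here the equations are linear. In regime 2 the drift links the pairs $(f,z)$, $(w,\tilde y)$ and $(\tilde w,y)$. The source from regime 1 is diagonal, with entries $k=539$, $\mathsf U_{22}$, $\mathsf V_{22}$ on the respective first members of these pairs. Let $(\alpha,c)=(11,\beta)$ for the first pair and $(\alpha,c)=(5,\gamma)$ for the other two. The block $\mathsf L$ of a pair must satisfy
\[
(\alpha-1)\mathsf L_{11}=k,\qquad(\alpha-2)\mathsf L_{12}=c\,\mathsf L_{11},\qquad(\alpha-3)\mathsf L_{22}=2c\,\mathsf L_{12}.
\]
The solution is positive definite because $2(\alpha-2)>\alpha-3$, and
\[
\mathsf L_{22}=\frac{2c^2k}{(\alpha-1)(\alpha-2)(\alpha-3)}.
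\]
Regime 3 is the same, with $\tilde z$ in place of $z$. Choose $\beta,\gamma>0$ by
\[
\frac{539\beta^2}{360}=a(7+a),\qquad\frac{\gamma^2\mathsf V_{22}}6=100 .
\]
The unpaired coordinate is $\tilde z$ in regime 2 and $z$ in regime 3. It receives the source $a(7+a)$ from the other of these two regimes, and we give it the scalar block $a(7+a)/7$. With these blocks, the equations of regimes 2 and 3 hold.

The source in regime 1 is diagonal, because the coordinates selected by $\Xi_{12}$, and those selected by $\Xi_{13}$, lie in distinct blocks. Its entries on $z$ and $\tilde z$ are $a(7+a)$. Both regimes contribute on $y$ and $\tilde y$, giving $\gamma^2\mathsf V_{22}/6=100$ and $\gamma^2\mathsf U_{22}/6=4900$. This is (\ref{need}), so $(0,K^\circ)$ is an equilibrium.

\medskip\noindent\emph{Step 5: Positive definite terminal weights.} Let $K^{\rm aux}$ denote the family of diagonal blocks of the $K_i(\cdot,s)$ on the auxiliary coordinates. The auxiliary rows of $K^\circ$ vanish, so (\ref{aut}) gives
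\[
\frac{dK^{\rm aux}}{d\sigma}=-\frac12K^{\rm aux}+O\big(\varepsilon^2+|K-K^\circ|^2\big).
\]
Let $\mathcal J$ be the Jacobian at $(0,K^\circ)$ and let $\pi(\varepsilon,K)=(\varepsilon,K^{\rm aux})$. Then $\pi\mathcal J=\diag(-\frac14,-\frac12I)\,\pi$. Hence $\pi$ annihilates the generalized eigenspaces of $\mathcal J$ for eigenvalues with nonnegative real part. As $\pi$ is surjective, so is its restriction to the stable subspace $\mathcal E$.

Choose $v\in\mathcal E$ whose $\varepsilon$-component is $1$ and whose auxiliary blocks all equal $I$. For small $\eta>0$, the stable manifold contains a point
\[
(\varepsilon_0,K^0)=(0,K^\circ)+\eta v+o(\eta),\qquad\varepsilon_0>0.
\]
In each $K_i^0(s)$ the leading block is close to a fixed positive definite matrix. The off-diagonal block is $O(\eta)$, and the auxiliary block is $\eta I+o(\eta)$. The Schur complement of the leading block is thus $\eta I+o(\eta)$, so $K_i^0(s)\succ0$ for small $\eta$.

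Put $T_*=\varepsilon_0^4$ and start the orbit of this point at $\sigma=-\log T_*$. Undoing the change of variables gives a solution of (\ref{R}) on $(0,T_*]$, with terminal weights $G_i(s):=P_i(T_*,s)\succ0$. Since $K\to K^\circ$ and $\partial e_f=0$,
\[
e_f^*P_1(t,1)e_f\sim539\,t^{-11}\qquad(t\downarrow0).
\]
The coefficients do not depend on time. So for any horizon $T\ge T_*$, the solution with these terminal weights blows up at $T-T_*$. Proposition \ref{prop} completes the proof. \eod

\section{Concluding Remarks}

For the switching game of \cite{BDT}, the solvability assumption holds when the input matrices satisfy (\ref{H}), and in particular when they are uniformly invertible. It can fail when the matrices $C_j$ degenerate linearly at a single time, and it can fail for constant singular inputs. The uniqueness and nonexistence statements concern linear feedback laws; nonlinear laws are not treated. It remains open to find the best constant in (\ref{H}), to classify the singular input patterns that still guarantee solvability, and to determine the least dimension in which time-independent data can blow up.

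\end{document}
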